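# Can a Memoryless Learned Optimizer Beat Gradient Descent? Not on Every Task, but on Every Task Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of M-L2O (Yang et al., 2023) models a learned optimizer as a time-invariant map of the current gradient, $\theta_{t+1}=\theta_t+m(\nabla l(\theta_t),\phi)$. Such a rule has no momentum and no iteration counter. We ask whether it can outperform tuned gradient descent on strongly convex tasks with condition number $\kappa$. In the worst case it cannot accelerate: every rule, however nonlinear, needs $\Omega(\kappa)$ steps to halve the error, even after self-adaptation on the test task. On a task distribution the answer is the opposite. In dimension $d\ge\mathrm{poly}(\kappa)$, a memoryless rule can write $d/\mathrm{poly}(\kappa)$ bits into the optimizee and read them from the next gradient. As a result, for *every* task distribution, some Lipschitz rule halves the error in $O(\kappa^{0.787})$ steps with high probability, and in $O(\sqrt\kappa)$ steps if the tasks are quadratic. Finally, in every dimension, a single Lipschitz rule comes arbitrarily close to the Chebyshev rate on all quadratics from almost every initial point.

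## 1 Introduction

Gradient descent (GD) with its best constant step size contracts the error by $\rho=(\kappa-1)/(\kappa+1)$ per step. The standard improvements carry something from one iteration to the next, such as a momentum vector or a position in a step size schedule. Others draw fresh random numbers.

Learning to Optimize (L2O) instead fits the update rule to sample tasks. Yang et al. (2023) attribute its speed to overfitting the task type, and they propose M-L2O, which adapts the optimizer at test time. Their experiments use a recurrent network. The optimizer in their theorems, however, receives only the current gradient.

Their main theorem bounds the excess risk over the best optimizer of this memoryless kind, which leaves open how good that comparator is. *Can any memoryless rule beat GD, and does it have to overfit in order to do so?* Existing lower bounds for stationary methods concern linear updates, so they do not cover a neural network $m$.

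The contributions are as follows.

- **No acceleration in the worst case.** Every map $m$ either is slow on the isotropic quadratic from some start or diverges on a nearly isotropic task. For $t=o(\kappa)$, the best guaranteed relative progress in $t$ steps is $(2+o(1))t/\kappa$, the same as for GD. Finitely many self-adaptation steps do not change this.
- **Acceleration on every distribution.** In high dimension, a memoryless rule with random weights simulates a finite-state optimizer. It can therefore run accelerated schedules on all but a small fraction of any task distribution.
- **Acceleration from a random start.** In any dimension, one deterministic Lipschitz rule solves every quadratic task in $\widetilde O(\sqrt\kappa)$ steps, with high probability over the start.

## 2 Related Works

### 2.1 Learning to Optimize

Andrychowicz et al. (2016) trained recurrent optimizers by differentiating through unrolled runs. Metz et al. (2019) documented the instability of such unrolls. Yang et al. (2023) added a MAML-type inner step and bounded the test risk after adaptation. We study the best speed attainable within their model.

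### 2.2 Stationary Methods and Step Size Acceleration

The closest lower bounds are those of Arjevani et al. (2016) and Arjevani and Shamir (2016). They give $\widetilde\Omega(\kappa\log(1/\varepsilon))$ and $\Omega(L/\varepsilon)$ steps for classes of stationary one-step methods with *linear* updates. Goujaud et al. (2023) search for cycles of given stationary methods.

With a counter, Chebyshev steps halve the error on quadratics in $O(\sqrt\kappa)$ steps (Young, 1953). Lebedev and Finogenov (1971) and Agarwal et al. (2021) study stable orderings of these steps. Silver steps achieve $O(\kappa^{0.787})$ on all smooth strongly convex functions (Altschuler and Parrilo, 2023), which is almost optimal for fixed schedules (Liu and Ye, 2026). For smooth convex functions, adaptive and randomized schedules have recently improved on the silver exponent (arXiv:2612.38130, arXiv:2612.42935). All of these methods keep track of time.

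Arcsine-distributed inverse steps attain the Chebyshev rate asymptotically. They are drawn at random (Kalousek, 2017; Altschuler and Parrilo, 2024) or produced by an auxiliary dynamical system (Pronzato and Zhigljavsky, 2011). Kong and Tao (2020) show that fine oscillations of the *objective* make deterministic GD behave stochastically.

## 3 Problem Formulation and Algorithm

### 3.1 Memoryless L2O Problem Definition

A **rule** is any map $m:\mathbb R^d\to\mathbb R^d$, for example a network $m(\cdot,\phi)$ with frozen weights. On a **task** (or optimizee) $l$ with minimizer $\theta_*$, it generates

$$z_t=\nabla l(\theta_t),\qquad \theta_{t+1}=\theta_t+m(z_t).\tag{1}$$

Gradients are exact. We compare rules with optimizers that have explicit memory.

A **$b$-bit optimizer** with horizon $T$ has disjoint state sets $S_0=\{s_0\},S_1,\dots,S_T$, each of size at most $2^b$. For $t<T$, each $s\in S_t$ has a Borel update $u_s:\mathbb R^d\to\mathbb R^d$ and a Borel transition $\mathrm{next}_s:\mathbb R^d\to S_{t+1}$. A step size schedule is the case $b=0$, $u_t(z)=-h_tz$.

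### 3.2 Hidden-State Algorithm

The following rule imitates a $b$-bit optimizer on $L$-smooth tasks. Its weights $\phi=(e_s)_{s\ne s_0}$ are unit vectors, one per state.

> **Algorithm 1: the rule $m(z,\phi)$.**
>
> **Parameters:** amplitude $\eta$ and threshold $\gamma$. **Input:** the current gradient $z$.
>
> 1. Among the $s\in S_1\cup\dots\cup S_{T-1}$ with $\langle z,e_s\rangle>\gamma\|z\|$, select one of the latest time, breaking ties in a fixed order. If there is none, select $s=s_0$.
> 2. Set $s'=\mathrm{next}_s(z)$.
> 3. **Output** $u_s(z)+\eta\|z\|e_{s'}/L$.

The last term moves the optimizee slightly along $e_{s'}$. Strong convexity forces the next gradient to respond in that direction. Old marks need not be erased, because only the latest one is read.

## 4 Acceleration Theorems for Memoryless L2O

### 4.1 Technical Assumptions and Definitions

Fix $0<\mu<L$ with $\kappa=L/\mu\ge3$, and put

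$$\rho=\frac{\kappa-1}{\kappa+1},\qquad \omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa}.$$

**Assumption 1.** Tasks belong to the class $\mathcal F$ of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. We write $\mathcal Q$ for the quadratics in $\mathcal F$.

Rules may depend on $\mu$, $L$ and $d$.

**Assumption 2.** The $b$-bit optimizer satisfies $\|u_s(z)\|\le H\|z\|/L$ for all $s$ and $z$.

An **$\eta$-perturbed run** of this optimizer is a sequence with

$$\theta_{t+1}=\theta_t+u_{s_t}(z_t)+\xi_t,\qquad s_{t+1}=\mathrm{next}_{s_t}(z_t),\qquad \|\xi_t\|\le\eta\|z_t\|/L.$$

A **self-adaptation procedure** assigns a rule $m_l$ to each task $l$.

**Assumption 3.** For each $l$ there is a radius $R$ such that $m_{l'}=m_l$ whenever $l'=l$ on $\{\|\theta\|\le R\}$.

This covers any finite number of M-L2O steps $\phi\leftarrow\phi-\alpha\nabla_\phi\, l(\theta_T(\phi))$ from prescribed initial points. Such steps examine $l$ only near finitely many points.

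### 4.2 Main Theorems

We begin with positively homogeneous rules, that is, $m(cz)=c\,m(z)$ for $c>0$. ReLU networks without biases are examples.

**Proposition 1.** *For every positively homogeneous rule there are $l\in\mathcal Q$ and $\theta_0\ne\theta_*$ with $\|\theta_t-\theta_*\|\ge\rho^t\|\theta_0-\theta_*\|$ for all $t$.*

Tuned GD is thus exactly optimal in this class. The next theorem assumes nothing about $m$, not even measurability.

**Theorem 1 (Slow or divergent).** *Let $d\ge1$ and $0<\tau\le1/4$. Every rule has at least one of the following properties.*

*(a) On $l_0(\theta)=\mu\|\theta\|^2/2$, some $\theta_0\neq0$ gives*

$$\|\theta_t-\theta_*\|\ge\Big(1-\frac{(2+4\tau)t}{\kappa}\Big)\|\theta_0-\theta_*\|\qquad\text{for all }t\le\frac{\tau^2\kappa}{70}.\tag{2}$$

*(b) For every $\theta_0\ne0$, there is a task with minimizer $0$ and Lipschitz Hessian $(1-2\tau)LI\preceq\nabla^2l\preceq LI$ on which $\|\theta_t\|\ge(1+\tau)^t\|\theta_0\|$ for all $t$.*

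**Corollary 1 (Self-adaptation).** *Under Assumption 3, for every $0<\tau\le1/4$ there are $l\in\mathcal F$ and $\theta_0\ne\theta_*$ such that $m_l$, run on $l$ itself, satisfies (2).*

**Remark 1 (Sharpness).** Both alternatives imply (2). For $t=o(\kappa)$, choose $\tau=\sqrt{70t/\kappa}$. The resulting bound matches $\rho^t=1-(2+o(1))t/\kappa$, including the constant $2$.

Alternatively, choose $\tau=1/4$ and $\kappa=1120T$. Then every rule has an $L$-smooth convex task and a start $\theta_0\ne\theta_*$ with

$$\min_{t\le T}l(\theta_t)-l(\theta_*)\ge \frac{L\|\theta_0-\theta_*\|^2}{2300\,T}.$$

Hence the $1/T$ rate of GD is optimal among all memoryless rules.

These hard tasks are chosen after the weights. Reversing that order gives the rule a memory.

**Theorem 2 (Hidden state).** *Suppose Assumptions 1 and 2 hold, $\eta,\delta\in(0,1)$, and*

$$d\ge\frac2{\gamma^2}\log\frac{2^{b+1}T^2}{\delta},\qquad\text{where }\gamma=\frac{\eta}{3\kappa(H+2)}.$$

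*Draw the vectors $e_s$ independently and uniformly from the unit sphere. For every task and every $\theta_0$, with probability at least $1-\delta$, the first $T$ steps of Algorithm 1 form an $\eta$-perturbed run. For a step size schedule, the same holds for a rule that is Lipschitz and positively homogeneous in $z$.*

**Theorem 3 (Every distribution admits acceleration).** *There is an absolute constant $C$, and there are integers*

$$n_{\mathcal Q}\le2\sqrt\kappa,\qquad n_{\mathcal F}\le C\kappa^{\log_{1+\sqrt2}2}\le C\kappa^{0.787},$$

*with the following property. Let $\mathcal C\in\{\mathcal Q,\mathcal F\}$, $n=n_{\mathcal C}$, $K\ge1$, $\delta\in(0,1)$ and $d\ge C\kappa^{10}\log(2K/\delta)$. For every distribution $\mathcal D$ of pairs $(l,\theta_0)\in\mathcal C\times\mathbb R^d$, there is a deterministic, Lipschitz, positively homogeneous rule with*

$$\Pr_{\mathcal D}\Big[\|\theta_{jn}-\theta_*\|\le2^{-j}\|\theta_0-\theta_*\|\text{ for all }j\le K\Big]\ge1-\delta.$$

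*If $d\ge C\kappa^{11}K$, some Lipschitz, positively homogeneous rule satisfies the population risk bound*

$$\mathbb E_{\mathcal D}\big[l(\theta_{Kn})-l(\theta_*)\big]\le4^{-K}L\,\mathbb E_{\mathcal D}\|\theta_0-\theta_*\|^2.$$

**Remark 2 (In what sense L2O must overfit).** An accelerated memoryless rule must give up some instances, by Theorem 1. In high dimension, however, no distribution of instances is hard for all rules. For homogeneous rules on quadratics, the gap is between $\Theta(\kappa\log(1/\varepsilon))$ steps in the worst case and $O(\sqrt\kappa\log(1/\varepsilon))$ steps on any distribution. The random weights in the proof are drawn without looking at $\mathcal D$. They therefore also tolerate any distribution shift within $\mathcal C$ that is independent of them.

On quadratics, a random start can replace both the task distribution and the high dimension.

**Theorem 4 (One rule for all quadratics).** *Let $d\ge1$, $p\in(0,1)$ and $\bar r=\big(1+\frac p{1+p}\omega^{1+p}\big)^{-1}$. There is a deterministic Lipschitz rule with the following property. For every $l\in\mathcal Q$ and $R>0$, if $\theta_0$ is uniform on the ball of radius $R$ about $\theta_*$, then*

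$$\mathbb E\|\theta_{t+1}-\theta_*\|^p\le3d\,(\kappa^2R)^p\,\bar r^{\,t}\qquad\text{for all }t\ge0.\tag{3}$$

*In particular:*

*(i) For almost every $\theta_0\in\mathbb R^d$, $\limsup_t\|\theta_t-\theta_*\|^{1/t}\le\bar r^{1/p}$. This bound tends to $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ as $p\to0$.*

*(ii) For $p=1/\log\kappa$ and $\varepsilon,\delta\in(0,1)$, we have $\|\theta_{t+1}-\theta_*\|\le\varepsilon R$ with probability at least $1-\delta$ whenever*

$$t\ge4\sqrt\kappa\,\big(\log(1/\varepsilon)+\log\kappa\cdot\log(23d/\delta)\big).$$

**Relation to previous theory.** The exponents $1/2$ and $\log_{1+\sqrt2}2$ are inherited from known schedules. The new results are the lower bound for arbitrary nonlinear rules and the attainment of these exponents with no state, no counter and no run-time randomness.

Several ingredients have precedents. Theorem 1 is a resisting-oracle argument in the tradition of Nemirovski and Yudin (1983). Algorithm 1 combines Shannon's random coding with signalling through the controlled system (Witsenhausen, 1968). Abbe and Sandon (2020) store information in trained parameters by designing the network being trained. Here the optimizee is arbitrary, and the rule never sees its parameters. Theorem 4 uses the standard idea that expanding maps spread out densities (Lasota and Yorke, 1973).

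## 5 Conclusion and Discussion

The optimizer class in the theory of M-L2O cannot accelerate uniformly over tasks and starts. It can accelerate on every task distribution in high dimension, and on every quadratic from almost every start.

The results have the following limits.

- For arbitrary rules we prove $\Omega(\kappa)$ steps. The additional factor $\log(1/\varepsilon)$ is proved only for homogeneous rules.
- The hard start, including its scale, may depend on the rule. In Corollary 1 it need not be a start used during adaptation.
- The power of $\kappa$ in the dimension requirement is not optimized, and the Lipschitz constant in Theorem 4 is not estimated.
- We report no experiments and do not claim that meta-training finds these rules.

It remains open whether $O(\sqrt\kappa)$ steps suffice for every distribution on $\mathcal F$.

## References

- E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.
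- N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.
- J. Altschuler, P. Parrilo. Acceleration by stepsize hedging I, II. arXiv:2309.07879, arXiv:2309.16530, 2023.
- J. Altschuler, P. Parrilo. Acceleration by random stepsizes. arXiv:2412.05790, 2024.
- M. Andrychowicz et al. Learning to learn by gradient descent by gradient descent. NeurIPS, 2016.
- Y. Arjevani, S. Shalev-Shwartz, O. Shamir. On lower and upper bounds for smooth and strongly convex optimization problems. arXiv:1503.06833; JMLR, 2016.
- Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. ICML, 2016.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Program., 2014.
- B. Goujaud, A. Dieuleveut, A. Taylor. Counter-examples in first-order optimization: a constructive approach. arXiv:2303.10503, 2023.
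- B. Grimmer, K. Shu, A. Wang. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249, 2024 (version of September 2025).
- Z. Kalousek. Steepest descent method with random step lengths. Found. Comput. Math., 2017.
- L. Kong, M. Tao. Stochasticity of deterministic gradient descent. NeurIPS, 2020.
- A. Lasota, J. Yorke. On the existence of invariant measures for piecewise monotonic transformations. Trans. AMS, 1973.
- V. Lebedev, S. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. USSR Comput. Math. Math. Phys., 1971.
- K. Liu, Y. Ye. Silver rate is (almost) optimal for gradient descent: the strongly convex case. arXiv:2609.26873, 2026.
- L. Metz et al. Understanding and correcting pathologies in the training of learned optimizers. ICML, 2019.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
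- G. Pólya, G. Szegő. Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. J. Reine Angew. Math., 1931.
- L. Pronzato, A. Zhigljavsky. Gradient algorithms for quadratic optimization with fast convergence rates. Comput. Optim. Appl., 2011.
- A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.
- H. Witsenhausen. A counterexample in stochastic optimum control. SIAM J. Control, 1968.
- J. Yang, X. Chen, T. Chen, Z. Wang, Y. Liang. M-L2O: Towards generalizable learning-to-optimize by test-time fast self-adaptation. ICLR, 2023.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. J. Math. and Phys., 1953.
- *Adaptive gradient descent breaks the silver rate.* arXiv:2612.38130.
- *On randomization in smooth convex optimization and beating the silver exponent.* arXiv:2612.42935.

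## A Appendix

When analyzing a given task, we translate so that $\theta_*=0$ and $l(0)=0$. We write

$$\bar x=\frac{L+\mu}{L-\mu}=\cosh\omega,\qquad x(\lambda)=\bar x-\frac{2\lambda}{L-\mu},\qquad \mathsf h(y)=\frac{2}{(L-\mu)(\bar x-y)}.$$

For $\lambda\in[\mu,L]$ and $y\in[-1,1]$, we have $x(\lambda)\in[-1,1]$, $\mathsf h(y)\in[1/L,1/\mu]$, and

$$1-\lambda\,\mathsf h(y)=\frac{x(\lambda)-y}{\bar x-y}.\tag{4}$$

### A.1 Restatement of Cited Results

**Fact 1** (Ball, 1997, Lemma 2.2). If $e$ is uniform on the unit sphere of $\mathbb R^d$, $v$ is fixed and $0<\gamma<1$, then $\Pr[\langle v,e\rangle>\gamma\|v\|]\le \exp(-d\gamma^2/2)$.

**Fact 2** (Taylor et al., 2017). Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a $1$-smooth convex function if and only if

$$Q_{ij}:=f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2\ge0\qquad\text{for all }i,j.$$

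**Fact 3** (Grimmer et al., 2024, Theorem 3 and Lemma 4, iterated from Example 1). Let $\beta=1+\sqrt2$. Define the silver schedules by $\pi_0=\varnothing$ and $\pi_{j+1}=(\pi_j,\,1+\beta^{j-1},\,\pi_j)$. Then $\pi_j$ has $2^j-1$ steps with sum $\beta^j-1$. Let $f$ be $1$-smooth and convex with minimum $f(0)=0$. If GD with schedule $\pi_j$ maps $x_0$ to $x$, then, with $a=\beta^{-j}$,

$$(1-a)\|\nabla f(x)\|^2+a^2\|x\|^2+2a(1-a)f(x)\le a^2\|x_0\|^2.\tag{5}$$

### A.2 Proof of Supporting Lemmas

The first lemma is a simple form of the known stability of fractally ordered Chebyshev steps. We prove the version that we need.

**Lemma 1.** *Let $n=2^k\in[\sqrt\kappa,2\sqrt\kappa)$ and $\eta=1/(10n^4)$. There are $n$ step sizes in $[1/L,1/\mu]$ such that every $\eta$-perturbed run on every $l\in\mathcal Q$ has $\|\theta_n\|\le\|\theta_0\|/2$.*

*Proof.* Let $\mathsf C_n$ be the Chebyshev polynomial of degree $n$. For $0<\varphi<\pi$, set

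$$B_{j,\varphi}(x)=\frac{\mathsf C_{2^j}(x)-\cos\varphi}{\mathsf C_{2^j}(\bar x)-\cos\varphi}.$$

The doubling formula gives $B_{j,\varphi}=B_{j-1,\varphi/2}\,B_{j-1,\pi-\varphi/2}$. Starting from $B_{k,\pi/2}$, this defines a binary tree, with children ordered as written. By (4), its leaves define the schedule.

On $[-1,1]$ we have $|B_{j,\varphi}|\le(1+|\cos\varphi|)/(1-\cos\varphi)$. This is $1$ if $\varphi\ge\pi/2$, which includes every second child. Otherwise it is at most $4/\varphi^2$. A proper suffix of the leaves of a node is a union of second children, so its product is bounded by $1$.

We claim that every prefix product of a node of height $j$ with $\varphi\ge\pi/2$ is bounded by $8^j$. This is clear for the empty and full prefixes. Any other prefix consists of the node reached by $i\ge1$ first-child moves, followed by a prefix of that node's sibling. The first factor is at most $16\cdot4^i/\pi^2\le8^i$. The second is at most $8^{j-i}$ by induction.

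Let $A$ be the Hessian and $\Pi_{i,t}=\prod_{i\le j<t}(I-h_jA)$. Then $\|\Pi_{0,t}\|\le n^3$, and $\|\Pi_{i,n}\|\le1$ for $i\ge1$. For $1\le i<t$, consider the lowest node containing leaves $i-1$ and $t-1$. It splits $\Pi_{i,t}$ into a proper suffix of its first child and a prefix of its second. Hence $\|\Pi_{i,t}\|\le n^3$ as well.

Now $\theta_t=\Pi_{0,t}\theta_0+\sum_{i<t}\Pi_{i+1,t}\xi_i$ with $\|\xi_i\|\le\eta\|\theta_i\|$. Thus $Z=\max_{t\le n}\|\theta_t\|$ satisfies $Z\le n^3\|\theta_0\|+Z/10$. Since $\mathsf C_n(\bar x)=\cosh(n\omega)\ge\cosh2$,

$$\|\theta_n\|\le\frac{\|\theta_0\|}{\cosh2}+n\eta Z\le\Big(0.27+\frac19\Big)\|\theta_0\|.\qquad\blacksquare$$

The next proof turns a perturbed run into an exact run in one more dimension. Its handling of shifted query points follows Devolder et al. (2014).

**Lemma 2.** *Let $k$ be the least integer with $\Sigma:=\beta^k-1\ge48\kappa$. Put $n=2^k-1$ and $\eta=1/(32(\Sigma n)^{3/2})$. Every $\eta$-perturbed run of the schedule $\pi_k/(2L)$ on every $l\in\mathcal F$ has $\|\theta_n\|\le\|\theta_0\|/2$.*

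*Proof.* **Exact runs.** In (5), use $2f(x)\ge\|\nabla f(x)\|^2$ and $\|x\|\ge\|\nabla f(x)\|$. This gives $\|x\|\le\|x_0\|$ and $\|\nabla f(x)\|\le\beta^{-j}\|x_0\|$. Also $\|x-\nabla f(x)\|\le\|x\|$. So the block $(\pi_j,1+\beta^{j-1})$ multiplies the distance to $0$ by at most $1+\beta^{-1}=\sqrt2$.

Every prefix of $\pi_k$ is a concatenation of at most $k$ such blocks. Together with (5), this shows that exact runs of $\pi_k$ satisfy

$$\|\nabla f(x_t)\|\le\sqrt{2n}\,\|x_0\|\quad(t\le n),\qquad f(x_n)\le\frac{\|x_0\|^2}{2\Sigma}.\tag{6}$$

**Removing the perturbations.** Rescale $l$ so that $L=1/2$. Define

$$\Delta=\sum_{t<n}\|\xi_t\|,\qquad v_t=\sum_{i<t}\xi_i,\qquad y_t=\theta_t-v_t,\qquad f_t=l(\theta_t)-\langle z_t,v_t\rangle.$$

Then $y_{t+1}=y_t-h_tz_t$. Add an index $*$ at which $\theta,v,y,z,f$ all vanish. Since $l$ is $\frac12$-smooth and convex,

$$l(\theta_i)-l(\theta_j)-\langle z_j,\theta_i-\theta_j\rangle\ge\|z_i-z_j\|^2.$$

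Hence the triples $(y_i,z_i,f_i)$ satisfy

$$Q_{ij}\ge\tfrac12\|z_i-z_j\|^2-\langle z_i-z_j,v_i\rangle\ge-\Delta^2/2.$$

**Adding a coordinate.** Put $\lambda=1/(2\Sigma)$. Run $\pi_k$ exactly on the scalar function $\lambda w^2/2$ from $w_0=8\Sigma^{3/2}\Delta$, and set $w_*=0$. All steps are at least $1$ and their sum is $\Sigma$. Thus $w_t\ge w_0/2$, and $|w_i-w_j|\ge\lambda w_0/2$ for $i\neq j$. For $i\ne j$, the scalar triples therefore have

$$Q_{ij}=\tfrac12\lambda(1-\lambda)(w_i-w_j)^2\ge\lambda^3w_0^2/16=\Delta^2/2.$$

The quantities $Q_{ij}$ add under direct sums. By Fact 2, $(y_t,w_t)$ is an exact run on a $1$-smooth convex function on $\mathbb R^{d+1}$. Its gradients are $(z_t,\lambda w_t)$, its values are $f_t+\lambda w_t^2/2$, and its minimum is $0$ at the origin.

**Conclusion.** Let $D^2=\|\theta_0\|^2+w_0^2$. By (6), $\Delta\le2\eta n\sqrt{2n}\,D$, so

$$w_0^2\le512\,\Sigma^3n^3\eta^2D^2=D^2/2.$$

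It follows that $w_0\le\|\theta_0\|$ and, by (6), that $f_n\le\|\theta_0\|^2/\Sigma$. Since $l(\theta_n)\ge\|z_n\|^2$, we also have $f_n\ge(l(\theta_n)-\Delta^2)/2$. Thus $l(\theta_n)\le3\|\theta_0\|^2/\Sigma$. Strong convexity gives $\|\theta_n\|^2\le4\kappa\,l(\theta_n)\le\|\theta_0\|^2/4$. $\blacksquare$

The last lemma is a fractional-moment analogue of the arcsine equalization property of Altschuler and Parrilo (2024). The constancy of the potential $J$ on $[-1,1]$ is classical (Pólya and Szegő, 1931).

**Lemma 3.** *For $p\in(0,1)$, there are a number $r<\bar r$ and a $1$-periodic Lipschitz function $h:\mathbb R\to[1/L,1/\mu]$ with*

$$\int_0^1|1-\lambda h(s)|^p\,ds=r\qquad\text{for all }\lambda\in[\mu,L].$$

*Proof.* Let $w$ be the probability density on $(-1,1)$ proportional to $(1-y^2)^{-(1+p)/2}$. Set $J(x)=\int|x-y|^pw(y)\,dy$. By Fubini's theorem, $J$ is locally absolutely continuous, and almost everywhere

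$$J'(x)=p\int\operatorname{sgn}(x-y)\,|x-y|^{p-1}w(y)\,dy.$$

Substitute $y=(q+s)/(1+qs)$, with $q=x$ if $|x|<1$ and $q=1/x$ if $x>1$. In both cases the powers of $1+qs$ cancel. For $|x|<1$ the integrand becomes odd in $s$, so $J'(x)=0$. For $x>1$ it becomes $(x^2-1)^{(p-1)/2}w(s)$. Hence $J=J(0)<1$ on $[-1,1]$, and

$$J(\bar x)=J(0)+p\int_0^\omega\sinh^ps\,ds\ge J(0)+\frac{p\,\omega^{1+p}}{1+p}.$$

Let $Y$ have density $(\bar x-y)^pw(y)/J(\bar x)$. By (4),

$$\mathbb E|1-\lambda\mathsf h(Y)|^p=J(0)/J(\bar x)=:r<\bar r.$$

This density is bounded away from zero on $(-1,1)$, so the quantile function $q_Y$ is Lipschitz. Take $h(s)=\mathsf h\big(q_Y(2\operatorname{dist}(s,\mathbb Z))\big)$. $\blacksquare$

### A.3 Proof of Proposition 1

If $\|z+Lm(z)\|\ge\rho\|z\|$ for all $z\neq0$, take $l=L\|\theta\|^2/2$.

Otherwise fix a $z$ violating this inequality. Put $v=-m(z)$, which is nonzero, and $w=(1-\rho)z$. Since $\kappa(1-\rho)=1+\rho$,

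$$\langle w-\mu v,\,w-Lv\rangle=\kappa^{-1}\big(\|z-Lv\|^2-\rho^2\|z\|^2\big)<0.$$

With $c=(L+\mu)/2$, this says that $\|w-cv\|<\frac{L-\mu}2\|v\|$. Choose a symmetric orthogonal matrix $U$ such that

$$A=cI+\frac{\|w-cv\|}{\|v\|}U$$

maps $v$ to $w$. A reflection or the identity will do. Then $\mu I\preceq A\preceq LI$.

On $l=\theta^\top A\theta/2$, start from $\theta_0=A^{-1}z$. We get $z_1=z-Av=\rho z$, and homogeneity gives $\theta_t=\rho^t\theta_0$. $\blacksquare$

### A.4 Proof of Theorem 1 and Corollary 1

Let $\lambda=(1-\tau)L$. Call $x\ne0$ *calm* if

$$\|x+m(z)\|\le(1+\tau)\|x\|\qquad\text{for all }z\text{ with }\|z-\lambda x\|\le\tau^2L\|x\|/30.\tag{7}$$

**Case 1: some $x$ is calm.** On the ball in (7), $\|m(z)\|\le(2+\tau)\|x\|$. Run the rule on $l_0$ from $\theta_0=(1-\tau)\kappa x$, so that $z_0=\lambda x$.

While $z_t$ lies in the ball, it moves by at most $\mu(2+\tau)\|x\|$ per step. Since $(2+\tau)/70<1/30$, it stays there for all $t\le\tau^2\kappa/70$. For these $t$,

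$$\|\theta_t-\theta_0\|\le\frac{(2+\tau)t}{(1-\tau)\kappa}\|\theta_0\|\le\frac{(2+4\tau)t}{\kappa}\|\theta_0\|.$$

This proves (a).

**Case 2: no point is calm.** From any $\theta_0\neq0$, choose recursively a $z_t$ violating (7) at $x=\theta_t$, and put $\theta_{t+1}=\theta_t+m(z_t)$. Then $\|\theta_{t+1}\|>(1+\tau)\|\theta_t\|$. It remains to realize the $z_t$ as gradients of a single task.

Put $g_t=z_t-\lambda\theta_t$, $r_t=\tau\|\theta_t\|/3$ and $\chi(u)=(1-\|u\|^2)_+^3$. Define

$$l(\theta)=\frac\lambda2\|\theta\|^2+\sum_{t\ge0}\langle g_t,\theta-\theta_t\rangle\,\chi\Big(\frac{\theta-\theta_t}{r_t}\Big).\tag{8}$$

The summands have disjoint supports, because $1+\tau/3\le(1-\tau/3)(1+\tau)$. These supports avoid the origin and tend to infinity. Hence $\nabla l(0)=0$ and $\nabla l(\theta_t)=z_t$.

Direct differentiation gives $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi\|\le6$. The Hessian of the $t$-th summand therefore has norm at most $10\|g_t\|/r_t\le\tau L$. Its Lipschitz constant is $O(\|g_t\|/r_t^2)=O(L/\|\theta_0\|)$. This proves (b). $\blacksquare$

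**Proof of Corollary 1.** Apply the argument to $m=m_{l_0}$, and let $R>0$ be the radius from Assumption 3. In Case 1, take $l=l_0$.

In Case 2, note that $\mu<\lambda<L$. For large $R'$, we can therefore choose $\psi$ with $\psi(0)=\psi'(0)=0$ and continuous, piecewise linear $\psi''\in[\mu,L]$ such that

$$\psi''=\mu\text{ on }[0,R],\qquad\psi''=\lambda\text{ on }[R',\infty),\qquad\psi'(R')=\lambda R'.$$

At radius $r$, the Hessian eigenvalues of $\psi(\|\theta\|)$ are among $\psi''(r)$ and $\psi'(r)/r$. Both lie in $[\mu,L]$.

Replace the first term of (8) by $\psi(\|\theta\|)$, and take $\|\theta_0\|\ge2R'$. The resulting task lies in $\mathcal F$ and equals $l_0$ on the ball of radius $R$. Thus $m_l=m$, and this rule diverges on $l$ as in Case 2. $\blacksquare$

### A.5 Proof of Theorem 2

Consider an auxiliary process that is told its true state:

$$s_{t+1}=\mathrm{next}_{s_t}(z_t),\qquad y_{t+1}=\theta_t+u_{s_t}(z_t),\qquad\theta_{t+1}=y_{t+1}+\eta\|z_t\|e_{s_{t+1}}/L.$$

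It is an $\eta$-perturbed run. We show that Algorithm 1 follows it with high probability.

For $t\ge1$, condition on the vectors $e_s$ with $s\in S_1\cup\dots\cup S_{t-1}$. This fixes $s_t$ and $y_t$, while the remaining vectors stay independent and uniform. Conditioning also on $e_{s_t}$ fixes $z_t$. The gradient $z_0$ is deterministic.

By Fact 1, each of the following inequalities therefore fails with probability at most $\exp(-d\gamma^2/2)$:

$$\langle\nabla l(y_t),e_{s_t}\rangle\ge-\gamma\|\nabla l(y_t)\|\qquad(1\le t<T),\tag{9}$$

$$\langle z_t,e_s\rangle\le\gamma\|z_t\|\qquad(0\le t<T,\ s\in S_t\cup\dots\cup S_{T-1},\ s\ne s_t).\tag{10}$$

There are at most $2^{b+1}T^2$ of them, so all hold with probability at least $1-\delta$. Assume that they do.

Smoothness gives $\|\nabla l(y_t)\|\le(H+1)\|z_{t-1}\|$ and $\|z_t\|\le(H+2)\|z_{t-1}\|$. Strong convexity along $e_{s_t}$ and (9) then give, for $1\le t<T$,

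$$\langle z_t,e_{s_t}\rangle\ge\langle\nabla l(y_t),e_{s_t}\rangle+\frac\eta\kappa\|z_{t-1}\|\ge2\gamma(H+2)\|z_{t-1}\|\ge2\gamma\|z_t\|.\tag{11}$$

If $z_t\ne0$, then (10) and (11) show that Algorithm 1 selects $s_t$. If $z_t=0$, both processes stay where they are. By induction, the two trajectories coincide.

For a schedule, write $e_t$ for the vector of time $t$. Put $a_0=1$ and

$$a_t(z)=\min\Big\{1,\Big(\frac{\langle z,e_t\rangle}{\gamma\|z\|}-1\Big)_+\Big\}\qquad(1\le t<T).$$

Define $m(0,\phi)=0$ and, for $z\ne0$,

$$m(z,\phi)=\sum_{t=0}^{T-1}\Big[a_t(z)\prod_{t<j<T}(1-a_j(z))\Big]\Big(-h_tz+\frac{\eta\|z\|}Le_{t+1}\Big).\tag{12}$$

This map is positively homogeneous and Lipschitz on the unit sphere, so it is globally Lipschitz. By (10) and (11), $a_t(z_t)=1$ and $a_j(z_t)=0$ for $j>t$. At $z_t$, only the $t$-th term of (12) survives, and the same induction applies. $\blacksquare$

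### A.6 Proof of Theorem 3

Repeat the schedule of Lemma 1 or Lemma 2 a total of $K$ times, so that $T=Kn$. In both cases $H=O(\kappa)$ and $\eta^{-1}=O(\kappa^{2.69})$, so $\gamma^{-2}=O(\kappa^{9.4})$. The dimension condition of Theorem 2 therefore holds when $C$ is large enough.

For each fixed $(l,\theta_0)$, the rule (12) halves the error in each of the $K$ blocks with probability at least $1-\delta$ over $\phi$. Average over $\mathcal D$ and exchange the two expectations. Some fixed $\phi$ then succeeds with $\mathcal D$-probability at least $1-\delta$.

For the risk bound, note that the bracketed weights in (12) are nonnegative and sum to $1$. For any $\phi$, each step therefore multiplies $\|\theta_t\|$ by at most $H+2$. Take

$$\delta=4^{-K}(H+2)^{-2Kn},$$

for which $\log(2K/\delta)=O(\kappa K)$. Then $\mathbb E_\phi\|\theta_{Kn}\|^2\le2\cdot4^{-K}\|\theta_0\|^2$. Use $l(\theta)\le L\|\theta\|^2/2$ and average over $\mathcal D$ as before. $\blacksquare$

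### A.7 Proof of Theorem 4

Rescale so that $L=1$. Let $A$ be the Hessian, with orthonormal eigenbasis $(a_i)$, and put $V(z)=\sum_i|\langle a_i,z\rangle|^p$. This function is subadditive and satisfies $\|z\|^p\le V(z)\le d\|z\|^p$. By Lemma 3,

$$\int_0^1V\big((I-h(s)A)z\big)\,ds=rV(z).\tag{13}$$

Fix $c=(\bar r-r)/3$ and $\sigma>0$ with $d(\sigma\sqrt d)^p\le c$. For a frequency $M$ to be chosen, define

$$G(z)=\big(I-h(M\log\|z\|)A\big)z,\qquad P(z)=G(z)+\sigma\|z\|A[0,1]^d,$$

$$W(z)=V(G(z))+cV(z),$$

with $G(0)=0$. Subadditivity and the choice of $\sigma$ give

$$V\le W(z)\ \text{ on }P(z),\qquad c\|z\|^p\le W(z)\le2d(\kappa\|z\|)^p.\tag{14}$$

Below, $|\cdot|$ applied to a set denotes its volume.

**Step 1: contraction on average.** We claim that, for large $M$,

$$\frac1{|P(z)|}\int_{P(z)}W\le(r+2c)\,W(z)\qquad\text{for all }A\text{ and all }z\ne0.\tag{15}$$

Rescaling by $\|z\|$ turns $P(z)$ into $P=y+\sigma A[0,1]^d$ with $\|y\|\le\kappa$. The average of $V\circ G$ becomes $\|z\|^p$ times the average over $v\in P$ of

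$$\Phi\big(v,\,M\log\|v\|+M\log\|z\|\big),\qquad\text{where }\Phi(v,s)=V\big((I-h(s)A)v\big).$$

The vector $y$, the eigenvalues and the eigenbasis range over a compact set. The function $\Phi$ is jointly continuous in $v$, $s$ and these parameters. Its Fejér means in $s$ therefore approximate it uniformly. By (13), its zeroth Fourier coefficient is $rV(v)$.

The contribution of each fixed mode $k\neq0$ tends to zero as $M\to\infty$, by the Riemann–Lebesgue lemma in the variable $\log\|v\|$. This convergence is uniform in the parameters, because the functions $\widehat\Phi_k\mathbf 1_P/|P|$ form a compact subset of $L^1(\mathbb R^d)$. The shift $M\log\|z\|$ contributes only a factor of modulus one.

By compactness, the average of $V$ over $P$ is bounded away from zero. Hence, for large $M$, the average of $V\circ G$ over $P(z)$ is at most $r+c$ times that of $V$. Together with (14), this proves (15). Fix such an $M$.

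**Step 2: the rule.** On $[2^j,2^{j+1}]$, let $\Lambda(s)=2^{-j}s$ for even $j$ and $\Lambda(s)=3-2^{-j}s$ for odd $j$. The map

$$\Xi(z)=\Lambda(\|z\|_\infty)\,z/\|z\|_\infty$$

is continuous away from $0$. It sends each shell $\{2^j\le\|z\|_\infty\le2^{j+1}\}$ bijectively onto $\{1\le\|z\|_\infty\le2\}$, and it is bi-Lipschitz there. Its absolute Jacobian is $2^{-j}(\Lambda(s)/s)^{d-1}$ at $s=\|z\|_\infty$.

For a large integer $N$, let $u_i(z)=\operatorname{dist}(N\Xi_i(z),2\mathbb Z)\in[0,1]$. Define

$$m(z)=-h(M\log\|z\|)\,z+\sigma\|z\|\,u(z),\qquad m(0)=0.$$

Both $h(M\log\|z\|)$ and $u(z)$ are bounded, and their local Lipschitz constants are at most a constant times $1/\|z\|$. So $m$ is Lipschitz. It does not depend on $A$. The gradients evolve by

$$z_{t+1}=F(z_t),\qquad F(z)=G(z)+\sigma\|z\|Au(z)\in P(z).$$

**Step 3: propagation of densities.** In this step, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$. They are uniform in $A$ and in all cells and scales.

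A *cell* is the preimage under $\Xi$, within one shell, of a grid cube of side $1/N$ in the target shell. The cells tile $\mathbb R^d$ up to a null set. Choose a point $z_C$ in each cell $C$. The map $u:C\to[0,1]^d$ is a bijection, and its inverse $\zeta_C$ has Lipschitz constant $O(\|z_C\|/N)$.

Let $\nu_C$ be the image of the uniform distribution under $\zeta_C$. By the Jacobian formula, its density is $(1+o(1))/|C|$. Moreover, $W=(1+o(1))W(z_C)$ on $C$. This holds because $G$ is Lipschitz, $V$ is $p$-Hölder, and $W(z)\ge c\|z\|^p$.

For $v\in[0,1]^d$, we can write

$$F(\zeta_C(v))=G(z_C)+\sigma\|z_C\|A\big(v+E(v)\big),$$

where the supremum norm and the Lipschitz constant of $E$ are $O(1/N)$. So $v\mapsto v+E(v)$ is injective, with a $(1+o(1))$-Lipschitz inverse. It follows that the image measure $F_*\nu_C$ has density at most $(1+o(1))/|P(z_C)|$.

Every cell meeting $F(C)$ has diameter $O(\|z_C\|/N)$. All these cells therefore lie in

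$$P^+=G(z_C)+\sigma\|z_C\|A\,[-o(1),1+o(1)]^d.$$

Consequently, as measures,

$$F_*\nu_C\le\sum_{C'\subset P^+}q_{CC'}\,\nu_{C'},\qquad q_{CC'}=(1+o(1))\frac{|C'|}{|P(z_C)|}.\tag{16}$$

On $P^+$ we have $W=O(W(z_C))$ by (14), and $|P^+\setminus P(z_C)|=o(|P(z_C)|)$. For large $N$, (15) now gives

$$\sum_{C'}q_{CC'}W(z_{C'})\le\frac{1+o(1)}{|P(z_C)|}\int_{P^+}W\le\big(r+2c+o(1)\big)W(z_C)\le\bar r\,W(z_C).\tag{17}$$

**Step 4: conclusion.** The gradient $z_0$ is uniform on a centered ellipsoid lying between the balls of radii $R/\kappa$ and $R$. The cells meeting this ellipsoid lie in its $(1+o(1))$-dilate. Hence the law of $z_0$ is at most $\sum_Cq_C\nu_C$, where $\sum_Cq_C\le1+o(1)$ and $\|z_C\|\le(1+o(1))R$.

Iterate (16) and (17), and use (14). For a sufficiently large $N$, independent of $A$, $R$ and $t$,

$$\mathbb E\,W(z_t)\le3d(\kappa R)^p\,\bar r^{\,t}.$$

Since $z_{t+1}\in P(z_t)$, (14) gives $\|\theta_{t+1}\|^p\le\kappa^pV(z_{t+1})\le\kappa^pW(z_t)$. This proves (3).

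Part (i) follows from Markov's inequality and the Borel–Cantelli lemma, applied for $R=1,2,\dots$. The stated limit holds because $p^{-1}\log\bar r\to-\omega$.

For part (ii), $p=1/\log\kappa$ gives $\kappa^{2p}=e^2$ and

$$\log(1/\bar r)\ge\log\Big(1+\frac{p}{\sqrt{e\kappa}}\Big)\ge\frac p{4\sqrt\kappa}.$$

By Markov's inequality, the failure probability is at most $23\,d\,\varepsilon^{-p}\exp\big(-pt/(4\sqrt\kappa)\big)$. This is at most $\delta$ for the stated $t$. $\blacksquare$
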